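\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem,tikz}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{de}{Definition}
\theoremstyle{remark}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\newcommand{\mb}{\mathrm{mb}}
\newcommand{\casc}[1]{\overline{\mathrm{asc}}(#1)}

\title{Nested Markov blankets in an unknown graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent If a set $M$ d-separates $B$ and $D$ and contains only ascendants of $B\cup D$, two nested Markov blankets extract from it the minimal d-separator nearest to $B$.
Each blanket is a feature selection problem, but selecting the ascendants requires the graph.
We determine how many blankets are needed when the graph is unknown.
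Let $n=|M|$, and let $h$ be the largest number of non-ascendants of $B\cup D$ that lie in $M$ and on one directed path.
Alternating between the blankets of $B$ and $D$ gives a minimal d-separator after $h+2$ steps, and for $n\geq h+2$ no deterministic algorithm uses fewer blankets.
Parallelism helps little: if $r\to\infty$ and $r=o(n)$, the best algorithm with $r$ rounds uses $r^{(1+o(1))n/r}$ blankets.
The nearest minimal d-separator is much harder to obtain.
If $M$ contains at most $k$ non-ascendants, it takes $\sum_{i\leq k}\binom ni$ blankets, up to an absolute constant factor.
Our algorithms allow hidden variables, and our lower bounds hold without them.
\end{abstract}

\section{Introduction}

Consider a directed graphical model, and two sets of variables $B$ and $D$ that are independent given a third set $M$.
The \emph{Markov blanket of $B$ in $M$}, denoted by $\mb_M(B)$, is the part of $M$ that is needed to predict $B$.
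\citet{CP} prove that, when $M$ contains only ascendants of $B\cup D$, the set
\begin{equation}\label{eq:formula}
\mb_{\mb_M(B)}(D)
\end{equation}
is a minimal d-separator, and the nearest to $B$ among those contained in $M$.
Applied to the set of all the ascendants, this formula gives their \emph{directional Markov blanket} $\mb(B\rightarrow D)$.

The two blankets in~\eqref{eq:formula} can be obtained from a faithful distribution by feature selection.
The graph is used only to discard the non-ascendants beforehand.
We ask \emph{how many Markov blankets it takes to do without this step}.
An algorithm may request the blanket of any set, in any set, given any evidence, and may choose its requests adaptively.

The answer depends on which of the two properties of~\eqref{eq:formula} we want to keep.
\emph{Minimality costs exactly one more blanket for each vertex in the longest chain of non-ascendants in $M$} (Theorem~\ref{theo:calls}).
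These blankets must essentially be computed one after the other (Theorem~\ref{theo:rounds}), and we determine the price of any given number of rounds up to a polynomial factor (Theorem~\ref{theo:tradeoff}).
In particular, a formula of polynomial size that returns a minimal d-separator in every graph must nest its blankets to a depth linear in $|M|$.
\emph{Being nearest to $B$ costs as much as an exhaustive search for the non-ascendants} (Theorem~\ref{theo:directional}).

\begin{ex}\label{ex:reversal} \emph{Non-ascendants can reverse the direction.}
Take the path $b\to u\to v\to d$, add a common child $y$ of $b$ and $v$, and add a common child $z$ of $u$ and $d$.
The set $M=\{u,v,y,z\}$ d-separates $b$ and $d$.
We have $\mb_M(b)=\{u,v,y\}$, and the blanket of $d$ in this set is $\{v\}$.
Formula~\eqref{eq:formula} thus returns $\mb(d\rightarrow b)$ instead of $\mb(b\rightarrow d)=\{u\}$.
\end{ex}

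\begin{ex}\label{ex:confounders} \emph{Confounder selection.}
An epidemiologist has measured enough pre-treatment covariates to control for confounding, and wants to drop the superfluous ones.
A classical procedure keeps the covariates that predict the treatment, then those among them that predict the outcome given the treatment, and repeats until nothing changes \citep{deLuna,GLZ}.
Our results give the worst-case number of steps of this procedure, and show that no deterministic method based on Markov blankets needs fewer (Remark~\ref{rem:confounders}).
\end{ex}

Section~\ref{sec:prelim} sets up the model and reviews earlier work.
Section~\ref{sec:minimal} deals with minimal d-separators, and Section~\ref{sec:directional} with the directional Markov blanket.

\section{Preliminaries on d-separation and Markov blankets}\label{sec:prelim}

\subsection{Graphs}

Let $G=(V,A)$ be an acyclic directed graph.
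We write $X\perp Y|Z$ when $Z$ d-separates $X$ and $Y$, and $\casc{U}$ for the union of $U$ and its ascendants.
A vertex is not counted among its own descendants.
The \emph{moral graph} $G^m(U)$ is the undirected graph on $\casc{U}$ in which two vertices are adjacent if they are joined by an arc or have a common child in $\casc{U}$.
For disjoint sets, $X\perp Y|Z$ holds if and only if $Z$ meets every $X$-$Y$ path of $G^m(X\cup Y\cup Z)$ \citep{Lauritzen}.

We denote by $H[U]$ the undirected graph on $U$ in which two vertices are adjacent if they are joined in $G^m(U)$ by a path with no inner vertex in $U$.
A vertex of an undirected graph is \emph{universal} if it is adjacent to all the others, and \emph{simplicial} if its neighbors are pairwise adjacent.
We write $\binom{n}{\leq k}$ for $\sum_{i=0}^k\binom ni$.

\subsection{Markov blankets and separators}

Let $X$, $C$ and $Z$ be disjoint sets, with $X$ nonempty.
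The Markov blanket $\mb_C(X|Z)$ is the smallest set $N\subseteq C$ such that $X\perp C\setminus N\,|\,N\cup Z$.
It consists of the vertices $v\in C$ that are not d-separated from $X$ given $Z\cup C\setminus\{v\}$ \citep[Theorem~1]{CP}.
Reading this condition in the moral graph gives
\begin{equation}\label{eq:neighbors}
\mb_C(X|Z)=\big\{v\in C\colon v\text{ has a neighbor in $X$ in the graph }H[X\cup C\cup Z]\big\}.
\end{equation}

Throughout the paper, $B$, $D$ and $E$ are disjoint sets, $B$ and $D$ are nonempty, and
$$\Gamma=\casc{B\cup D\cup E}.$$
A \emph{separator} is a set $N$, disjoint from $B\cup D\cup E$, such that $B\perp D|N\cup E$.
It is \emph{minimal} if none of its strict subsets is a separator.
For any set $N$ disjoint from $B\cup D\cup E$, let
$$\nu(N)=\mb_{\mb_N(B|E)}(D|E).$$
We use the following results of \citet{CP}, in which $B$ and $D$ may be exchanged.
\begin{enumerate}[label=(F\arabic*)]
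\item\label{F:idem} If $X\perp C'|C\cup Z$, then $\mb_{C\cup C'}(X|Z)=\mb_C(X|Z)$ (their Proposition~1). In particular, $N=\mb_C(X|Z)$ satisfies $\mb_N(X|Z)=N$.
\item\label{F:asc} If $N$ is a separator, so are $N\cap\Gamma$ and every set obtained by adding to $N$ vertices of $\Gamma\setminus(B\cup D\cup E)$ (their Lemmas~2 and~3). In particular, minimal separators lie in $\Gamma$.
\item\label{F:sep} If $N$ is a separator, so is $\mb_N(B|E)$ (their Lemma~5).
\item\label{F:nearest} If $N\subseteq\Gamma$ is a separator, then $\nu(N)$ is the unique minimal separator $N^*\subseteq N$ such that $N^*\setminus N'\perp D\,|\,N'\cup E$ for every separator $N'\subseteq N$ (their Theorem~3).
\end{enumerate}

\subsection{Algorithms that do not see the graph}

An algorithm receives $B$, $D$, $E$ and a separator $M$ with $n$ vertices, but not $G$.
The vertices outside $B\cup D\cup E\cup M$ are \emph{hidden}.
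In a \emph{call}, the algorithm chooses disjoint sets $X$, $C$, $Z$ of non-hidden vertices and is told $\mb_C(X|Z)$.
The \emph{support} of the call is $U=X\cup C\cup Z$, and its \emph{trace} is $U\cap M$.
By~\eqref{eq:neighbors}, the answer depends on $G$ only through $H[U]$.
A \emph{round} is a batch of calls, all chosen before any of them is answered.
A randomized algorithm must be correct with probability at least $2/3$ on each instance.
Calls and rounds are counted in the worst case.

A call models an error-free feature selection on a distribution that is faithful to $G$.
It reveals independences, but not the strength of dependences.
A test of $X\perp C|Z$ takes one call, and a call takes $|C|$ simultaneous tests.
Our lower bounds therefore also apply to conditional independence tests.

\subsection{Literature review}

When the graph is known, \citet{Tian} find a minimal d-separator by two searches in $G^m(\Gamma)$, and \citet{Zander} extend such algorithms to ancestral graphs and adjustment sets.
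\citet{Smucler} show that the most efficient minimal adjustment set is the minimal cut nearest to the outcome in a suitable moral graph, which gives a statistical reason to want the nearest separator.

When the graph is unknown, the procedure of Example~\ref{ex:confounders} goes back to \citet{deLuna}; see also \citet{VWS}.
The result closest to ours is Theorem~2 of \citet{GLZ}, by which the limit of the procedure is minimal under faithfulness.
Their analysis gives termination in finitely many steps.
We are not aware of an earlier bound in terms of the graph, nor of a lower bound on the number of blankets or rounds for this task.

\citet{ZSU} and \citet{Mones} prove exponential lower bounds on the number of independence tests needed to verify or learn a whole equivalence class.
They delete one arc from a clique, and we borrow this device in Section~\ref{sec:directional}.
It does not give the results of Section~\ref{sec:minimal}, whose problem is solved by $n+1$ sequential calls.
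Our bounds on rounds hide a random partition and reveal it block by block, as \citet{KUW} do for independence systems.
What we add is a family of graphs in which no d-separation statement, between any sets of vertices, offers a shortcut.
Rounds of interventions, a different resource, are studied by \citet{Choo}.

\section{Minimal d-separators}\label{sec:minimal}

\begin{de}
The \emph{height} $h(N)$ of a set $N$ is the largest number of vertices of $N\setminus\Gamma$ on a directed path of $G$.
The \emph{alternating sequence} is given by $M_0=M$ and
$$M_i=\mb_{M_{i-1}}(B|E)\ \text{ for odd $i$},\qquad M_i=\mb_{M_{i-1}}(D|E)\ \text{ for even $i\geq2$}.$$
\end{de}

Height zero is the setting of~\ref{F:nearest}, where $M_2$ is minimal.
In the three theorems below, the upper bounds hold for arbitrary $B$, $D$, $E$ and hidden vertices.
The lower bounds already hold when $B$ and $D$ are single vertices, $E$ is empty and no vertex is hidden.

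\begin{theo}\label{theo:calls}
If $h(M)\leq h$, then $M_{h+2}$ is a minimal separator.
For $h\geq0$ and $n\geq h+2$, no deterministic algorithm finds a minimal separator with $h+1$ calls on all the instances with $|M|=n$ and $h(M)=h$.
\end{theo}

Simultaneous calls save one round. Saving a second one is expensive.

\begin{theo}\label{theo:rounds}
If $h(M)\leq h$, a minimal separator can be found in $h+1$ rounds of at most $n$ calls each.
Let $h,m\geq1$ be integers with $(h+1)m<n$.
A randomized algorithm that finds a minimal separator in $h$ rounds on all the instances with $|M|=n$ and $h(M)=h$ makes at least
$$\frac23\binom{n-hm}{m}-1$$
calls.
\end{theo}

We now drop the bound on the height.
Let $Q(n,r)$ be the smallest number of calls with which a randomized algorithm finds a minimal separator in $r$ rounds whenever $|M|=n$, and let
$$\beta(n,r)=\max_{n=n_0\geq n_1\geq\dots\geq n_r\geq0}\ \min_{1\leq i\leq r}\binom{n_{i-1}}{n_i}.$$

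\begin{theo}\label{theo:tradeoff}
For $1\leq r\leq n$,
$$\frac{\beta(n,r)}{6n}\ \leq\ Q(n,r)\ \leq\ 2r(n+1)\,\beta(n,r),$$
and the upper bound is achieved by a deterministic algorithm.
\end{theo}

For instance, one round takes $2^{(1+o(1))n}$ calls.
Two rounds take $2^{(c+o(1))n}$ calls, where $c\approx0.773$ is the positive fixed point of the binary entropy function.

\begin{coro}\label{coro:asymptotics}
If $r\to\infty$ and $r=o(n)$, then $Q(n,r)=r^{(1+o(1))n/r}$.
Polynomially many calls suffice if and only if $r=\Omega(n)$.
\end{coro}

We first give the lemmas behind the upper bounds, then the graphs behind the lower bounds, and then the proofs of these statements.

\subsection{Preliminary lemmas on leaves}

Let $N$ be a separator and $H_N=H[B\cup D\cup E\cup N]$.
Since $N$ is a separator, $H_N$ has no edge between $B$ and $D$.
A \emph{leaf} of $N$ is a vertex of $N\setminus\Gamma$ that has no descendant in $N$.

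\begin{lem}\label{lem:leaf}
A leaf of a separator $N$ is simplicial in $H_N$, and does not belong to both $\mb_N(B|E)$ and $\mb_N(D|E)$.
\end{lem}

\begin{proof}
Let $v$ be a leaf and $U=B\cup D\cup E\cup N$.
As $v$ has no child in $\casc{U}$, its neighbors in $G^m(U)$ are its parents, which are pairwise adjacent.
Given two neighbors of $v$ in $H_N$, we can therefore concatenate the corresponding paths of $G^m(U)$ and bypass $v$.
Hence $v$ is simplicial in $H_N$.

Suppose that $v\in\mb_N(B|E)$.
Then $G^m(U\setminus D)$, which is a subgraph of $G^m(U)$, contains a $v$-$B$ path with no inner vertex in $U\setminus D$.
This path avoids $D$, because $N\cup E$ meets all the $B$-$D$ paths of $G^m(U)$.
Thus $v$ has a neighbor in $B$ in $H_N$.
If $v$ also belonged to $\mb_N(D|E)$, it would have a neighbor in $D$, and $H_N$ would have an edge between $B$ and $D$.
\end{proof}

\begin{lem}\label{lem:height}
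If $N'\subseteq N$ contains no leaf of $N$, then $h(N')\leq\max(h(N)-1,0)$.
\end{lem}

\begin{proof}
Suppose that $h(N')\geq1$, and take a directed path that contains $h(N')$ vertices of $N'\setminus\Gamma$ and ends at one of them.
This last vertex is not a leaf of $N$, so it has a descendant in $N$, which is necessarily outside $\Gamma$.
Extending the path gives $h(N)\geq h(N')+1$.
\end{proof}

We recover the stopping rule of \citet{GLZ}.

\begin{coro}\label{coro:stop}
A separator $N$ such that $\mb_N(B|E)=\mb_N(D|E)=N$ is minimal.
\end{coro}

\begin{proof}
By Lemma~\ref{lem:leaf}, $N$ has no leaf, so $N\subseteq\Gamma$.
Then $N=\nu(N)$ is minimal by~\ref{F:nearest}.
\end{proof}

\subsection{Layered graphs}

Let $B=\{b\}$, $D=\{d\}$, $E=\emptyset$ and $V=M\cup\{b,d\}$.
Choose an integer $\ell\geq1$, a chain
$$\emptyset\neq W_0\subseteq W_1\subsetneq W_2\subsetneq\dots\subsetneq W_\ell=M,$$
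and a sequence $x_0,\dots,x_\ell$ that alternates between $b$ and $d$.
The \emph{layers} are the sets $L_j=W_j\setminus W_{j-1}$, of which only $L_1$ may be empty.
The \emph{layered graph}, drawn in Figure~\ref{fig:layered}, has the following arcs:
\begin{itemize}[nosep]
\item an acyclic tournament on $W_1$, in which $W_0$ comes first;
\item all the arcs from $W_0$ to $x_0$, and from $W_1$ to $x_1$;
\item for each $j\geq2$, all the arcs from $W_{j-1}\cup\{x_j\}$ to $L_j$.
\end{itemize}
It is acyclic, with $\Gamma=W_1\cup\{b,d\}$ and $h(M)=\ell-1$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,box/.style={draw,rounded corners,minimum width=1cm,minimum height=0.7cm},v/.style={draw,circle}]
\node[box] (W) at (0,0) {$W_0$};
\foreach \j in {1,2,3,4} \node[box] (L\j) at (2*\j,0) {$L_\j$};
\node[v] (b) at (4,1.5) {$b$};
\node[v] (d) at (4,-1.5) {$d$};
\foreach \s/\t in {W/L1,L1/L2,L2/L3,L3/L4,W/b,W/d,L1/d,b/L2,d/L3,b/L4} \draw[->] (\s) -- (\t);
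\end{tikzpicture}
\caption{A layered graph with $\ell=4$ and $x_0=b$. Each box sends arcs to all the boxes on its right.}
\label{fig:layered}
\end{figure}

The \emph{level} of a set $T\subseteq M$ is the smallest $j\geq1$ such that $T\subseteq W_j$.
A set of level $j$ is \emph{aligned} if it contains $W_{j-1}$.
Together with~\eqref{eq:neighbors}, the next lemma gives the answer to every call.

\begin{lem}\label{lem:layered}
Let $U\subseteq V$, and let $j$ be the level of $T=U\cap M$.
If $T$ is not aligned, then $H[U]$ is complete.
If $T$ is aligned, the non-adjacent pairs of $H[U]$ are exactly
\begin{enumerate}[label=(\roman*),nosep]
\item the pairs formed by $x_{j-1}$ and another vertex of $U\setminus W_{j-1}$, provided that $x_{j-1}\in U$;
\item the pairs contained in $T\setminus W_{j-1}$, provided that $j\geq2$ and $x_j\in U$.
\end{enumerate}
\end{lem}

\begin{proof}
Suppose first that $j=1$.
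If $U\subseteq W_1$, then $H[U]$ is complete, as claimed.
Otherwise $W_0\subseteq\casc{U}\subseteq\Gamma$, and the vertices of $W_0$ are universal in $G^m(U)$.
If one of them is not in $U$, it makes $H[U]$ complete.
If they are all in $U$, we obtain~(i), because the vertices of $W_1\cup\{x_1\}$ are pairwise adjacent and $x_0$ has no neighbor outside $W_0$ in $G^m(\Gamma)$.

Suppose now that $j\geq2$, so that $T$ meets $L_j$.
Then $\casc{U}$ consists of $W_{j-1}$, $T\cap L_j$, $x_j$, and possibly $x_{j-1}$.
We claim that each $w\in W_{j-1}$ is universal in $G^m(U)$.
It is a parent of the vertices of $T\cap L_j$, and hence adjacent to them and to the rest of $W_{j-1}\cup\{x_j\}$.
If $j=2$, it is a parent of $x_{j-1}$.
If $j\geq3$, it is a child of $x_{j-1}$ or shares with $x_{j-1}$ a child in $L_{j-1}$.
This proves the claim, and shows that $H[U]$ is complete when $T$ misses a vertex of $W_{j-1}$.

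It remains to list the edges of $G^m(U)$ that avoid $W_{j-1}$.
The vertices of $T\cap L_j$ have no child in $\casc{U}$, and $b$ and $d$ have no common child.
These edges therefore form a star that joins $x_j$ to $T\cap L_j$.
When $W_{j-1}\subseteq T$, this gives~(i) and~(ii).
\end{proof}

In particular, $M$ and $W_0$ are separators.
As the vertices of $W_0$ are common parents of $b$ and $d$, the set $W_0$ is \emph{the only minimal separator}.
A call whose trace is not aligned returns the whole set $C$, and an aligned call of level $j$ reveals nothing about the chain inside $W_{j-1}$.
The next lemma turns this observation into a bound.

\begin{lem}\label{lem:random}
Fix $x_0$ and the sizes of $W_0,\dots,W_\ell$, and draw the chain uniformly at random.
Let $\mathcal F_j$ be the $\sigma$-field generated by $W_j,\dots,W_\ell$, and let $\ell=j_0>j_1>\dots>j_r=1$.
Suppose that, for $1\leq i\leq r$ and every $T\subseteq M$,
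$$\mathbb P\big(T\text{ is aligned and }T\subseteq W_{j_i}\ \big|\ \mathcal F_{j_{i-1}}\big)\leq\varepsilon.$$
Then an algorithm with $r$ rounds and $q$ calls returns $W_0$ with probability at most $q\varepsilon+\binom{|W_1|}{|W_0|}^{-1}$.
\end{lem}

\begin{proof}
By conditioning on its random choices, we can assume that the algorithm is deterministic.
By stopping it when necessary, we can assume that it respects its budget on every sequence of answers.
Consider a modified run in which a call of round $i$ is answered as if $H[U]$ were complete when its trace lies in $W_{j_i}$, and truthfully otherwise.
In the second case the trace has level greater than $j_i$.
By Lemma~\ref{lem:layered}, the modified answer is thus always a function of the call and of $W_{j_i},\dots,W_\ell$.
By induction, the calls of round $i$ in the modified run are $\mathcal F_{j_{i-1}}$-measurable, and its output is $\mathcal F_1$-measurable.
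This output equals $W_0$ with probability at most $\binom{|W_1|}{|W_0|}^{-1}$.

A modified answer in round $i$ can be wrong only if the trace is aligned and lies in $W_{j_i}$.
The expected number of wrong answers is therefore at most $q\varepsilon$.
When there is none, the modified run is the true run.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:calls}}

\begin{proof}[Proof of the upper bound]
Each $M_i$ is a separator by~\ref{F:sep}.
Let $i\geq1$.
By~\ref{F:idem}, one of the two blankets $\mb_{M_i}(B|E)$ and $\mb_{M_i}(D|E)$ is $M_i$ itself, and the other is $M_{i+1}$.
By Lemma~\ref{lem:leaf}, $M_{i+1}$ contains no leaf of $M_i$.
Lemma~\ref{lem:height} then gives $M_{h+1}\subseteq\Gamma$.
Up to exchanging $B$ and $D$, we have $M_{h+2}=\nu(M_{h+1})$, which is minimal by~\ref{F:nearest}.
\end{proof}

\begin{proof}[Proof of the lower bound]
Let $\ell=h+1$, and consider an algorithm that makes exactly $\ell$ calls.
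We answer them while building a layered graph whose layers have at most one vertex.
In such a graph the aligned sets are exactly $W_0,\dots,W_\ell$.
After call number $\ell-j+1$, we will have fixed $x_\ell$, the sets $W_\ell,\dots,W_j$, and a \emph{forbidden set} $F\subsetneq W_j$, in such a way that
\begin{equation}\label{eq:invariant}
\text{the answers given are correct for every completion of the chain that avoids $F$.}
\end{equation}
Here avoiding $F$ means that no $W_i$ equals $F$, which is no constraint when $F=\emptyset$.

Let $\mb_C(X|Z)$ be the first call and $T$ its trace.
If $T\neq M$, we answer $C$ and set $F=T$.
If $T=M$ and $X$ contains a vertex $w$ of $M$, we answer $C$ and set $F=M\setminus\{w\}$, which forces $w\in W_{\ell-1}$.
In these two cases $x_\ell$ is arbitrary.
If $T=M$ and $X\subseteq\{b,d\}$, we choose $x_\ell$ in $X$, answer $C\cap M$, and set $F=\emptyset$.
In each case Lemma~\ref{lem:layered} gives~\eqref{eq:invariant} with $j=\ell$.

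Consider a later call with trace $T$, made when $W_j$ is the last fixed set.
We have $j\geq2$, and so $|W_j|=n-\ell+j\geq3$.
Let $T'=T$ if $T\subsetneq W_j$, and $T'=\emptyset$ otherwise.
We choose a vertex $w$ in $F\cap T'$ if possible, otherwise in a largest of $F$ and $T'$, and anywhere in $W_j$ if both are empty.
We set $W_{j-1}=W_j\setminus\{w\}$.
A strict subset of $W_j$ that is empty or contains $w$ can no longer appear in the chain.
At most one of $F$ and $T'$ is of neither kind.
If there is one, it has at most $|W_j|/2<|W_{j-1}|$ vertices, and it becomes the forbidden set.
Otherwise the forbidden set becomes empty.
If $T\subsetneq W_j$, we answer as for a complete graph.
If not, $T$ has level at least $j$, and Lemma~\ref{lem:layered} determines the answer from the sets already fixed.
This preserves~\eqref{eq:invariant}.

After the last call, $W_1$ is fixed and has $n-h\geq2$ vertices.
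Hence there is $w\in W_1$ such that $W_1\setminus\{w\}\neq F$.
Both $W_0=W_1$ and $W_0=W_1\setminus\{w\}$ are consistent with all the answers, and the algorithm fails on one of these two graphs.
\end{proof}

\subsection{Proofs of Theorems~\ref{theo:rounds} and~\ref{theo:tradeoff}}

\begin{proof}[Proof of Theorem~\ref{theo:rounds}, upper bound]
We start from $N=M$.
In each round, with $U=B\cup D\cup E\cup N$, we call $\mb_{U\setminus\{v\}}(v)$ for all $v\in N$.
This gives the edges of $H_N$ incident to $N$.
We then replace $N$ by an inclusion-minimal set $N'\subseteq N$ that meets all the $B$-$D$ paths of $H_N$ whose inner vertices are in $N$.

A subset $N'$ of $N$ meets all these paths if and only if $N'\cup E$ meets all the $B$-$D$ paths of $G^m(U)$.
As $G^m(B\cup D\cup E\cup N')$ is a subgraph of $G^m(U)$, the set $N'$ is a separator.
By minimality, each of its vertices is the only vertex of $N'$ on one of these paths of $H_N$, and so is not simplicial in $H_N$.
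By Lemmas~\ref{lem:leaf} and~\ref{lem:height}, we have $N\subseteq\Gamma$ after $h$ rounds.
In the next round all the subsets of $N$ give the same moral graph $G^m(\Gamma)$, so $N'$ is a minimal separator.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:rounds}, lower bound]
We apply Lemma~\ref{lem:random} with $r=h$, with $\ell=h+1$ layers of size $m$, and with $j_i=\ell-i$.
Let $j=j_{i-1}$.
If $T$ is aligned and lies in $W_{j-1}$, then $T\cap(W_0\cup L_j)=W_0$.
Condition on all the layers other than $L_j$.
This determines $W_j,\dots,W_\ell$ and the set $W_0\cup L_j$, which has $n-hm$ vertices, while $L_j$ remains uniform among its subsets of size $m$.
We can therefore take $\varepsilon=\binom{n-hm}{m}^{-1}$.
Since $\binom{|W_1|}{|W_0|}=\binom{n-hm}{m}$ as well, the probability of success is at most $(q+1)\varepsilon$, and the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:tradeoff}, upper bound]
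Let $\beta=\beta(n,r)$ and $N_0=M$.
At the start of round $i$ we hold a separator $N_{i-1}$.
Let $t_i$ be the largest integer such that $\binom{|N_{i-1}|}{t_i}>\beta$, with $t_i=-1$ if there is none.
We call $\mb_T(B|E)$ and $\mb_T(D|E)$ for every $T\subseteq N_{i-1}$ with $|T|>t_i$, which takes at most $2(n+1)\beta$ calls.
Starting from $N_{i-1}$, we use the answers to replace the current set by one of its two blankets that is strictly smaller, as long as its size exceeds $t_i$.
All these sets are separators by~\ref{F:sep}.
If we meet a set equal to both its blankets, we return it, and it is minimal by Corollary~\ref{coro:stop}.
Otherwise we reach a separator $N_i$ with $|N_i|\leq t_i$.

Suppose that nothing has been returned after $r$ rounds.
With $t_0=n$, we have $t_0\geq t_1\geq\dots\geq t_r\geq0$ and $\binom{t_{i-1}}{t_i}\geq\binom{|N_{i-1}|}{t_i}>\beta$ for each $i$.
This contradicts the definition of $\beta$.
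\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:tradeoff}, lower bound]
At least one call is always needed, so we can assume that $\beta>n$.
A sequence that attains $\beta$ then satisfies $n_0>\dots>n_r\geq2$.
We apply Lemma~\ref{lem:random} with $|W_0|=n_r-1$, layers of size one, and $j_i$ defined by $|W_{j_i}|=n_i$.
An aligned subset of $W_{j_i}$ is a member of the chain whose size $t$ lies between $n_r-1$ and $n_i$.
Given $\mathcal F_{j_{i-1}}$, a fixed set of size $t$ is this member with probability at most $\binom{n_{i-1}}{t}^{-1}$.
At the two ends of the range of $t$, we have
$$\binom{n_{i-1}}{n_i}\geq\beta\qquad\text{and}\qquad\binom{n_{i-1}}{n_r-1}\geq\binom{n_{r-1}}{n_r-1}\geq\frac1n\binom{n_{r-1}}{n_r}\geq\frac\beta n.$$
Binomial coefficients are unimodal in $t$, so we can take $\varepsilon=n/\beta$.
We obtain $2/3\leq qn/\beta+1/n_r\leq qn/\beta+1/2$, and hence $q\geq\beta/(6n)$.
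\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:asymptotics}]
Every sequence in the definition of $\beta$ has a gap $g=n_{i-1}-n_i\leq n/r$.
As $\binom ng\leq r^g(1+1/r)^n$, we get $\beta(n,r)\leq(er)^{n/r}$.
Thus $Q(n,r)\leq2r(n+1)(er)^{n/r}$.
This is polynomial when $r=\Omega(n)$, and equals $r^{(1+o(1))n/r}$ when $r\to\infty$ and $r=o(n)$.

Conversely, let $r=o(n)$, fix $\delta\in(0,1)$, and apply Theorem~\ref{theo:rounds} with $h=r$ and $m=\lfloor(1-\delta)n/(r+1)\rfloor$, which tends to infinity.
We have $n-rm\geq m+\delta n$, so $\binom{n-rm}{m}$ is superpolynomial in $n$.
It is also at least $(\delta r)^m$, which equals $r^{(1-\delta-o(1))n/r}$ when $r\to\infty$.
As $\delta$ is arbitrary, the result follows.
\end{proof}

\begin{rem}\label{rem:confounders}
In Example~\ref{ex:confounders}, let $b$ be the treatment and $d$ the outcome, and suppose that no covariate is a descendant of $b$.
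The sets that satisfy the back-door criterion are the separators of $b$ and $d$ in the graph $G'$ obtained by deleting the arcs out of $b$.
For a set $N$ of covariates, this deletion changes neither $\mb_N(b)$ nor $\mb_N(d|b)$.
If $b\perp d|N$ in $G'$, the intersection and contraction properties of d-separation give $\mb_N(d|b)=\mb_N(d)$ in $G'$.
The procedure of the example is therefore the alternating sequence of $G'$, and the upper bound of Theorem~\ref{theo:calls} applies to it.

The lower bounds also hold with pre-treatment covariates.
In a layered graph, give $b$ and $d$ hidden parents $\tilde b$ and $\tilde d$, and for $j\geq2$ replace the arcs from $x_j$ to $L_j$ by arcs from $\tilde x_j$.
Then $b$ and $d$ have no children.
In the proof of Lemma~\ref{lem:layered}, the graphs $H[U]$ of level one are unchanged.
At level $j\geq2$, the vertices of $W_{j-1}$ are adjacent to every other vertex of $G^m(U)$ except possibly $b$ and $d$, which they reach through $\tilde b$ and $\tilde d$.
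The star is now centered at the hidden vertex $\tilde x_j$.
The lemma thus holds with item~(ii) deleted, and the three lower bounds follow as before.
\end{rem}

\section{Directional Markov blanket}\label{sec:directional}

Example~\ref{ex:reversal} shows that the alternating sequence can end far from $B$.
We now ask for the nearest separator.

\begin{de}
The \emph{directional Markov blanket in $M$} is the set $M^*=\nu(M\cap\Gamma)$.
\end{de}

By~\ref{F:asc} and~\ref{F:nearest}, $M^*$ is the minimal separator nearest to $B$ among those contained in $M$.
When no vertex is hidden, it is $\mb(B\rightarrow D|E)$ \citep[Theorem~2]{CP}.
If $|M\setminus\Gamma|\leq k$, Theorem~\ref{theo:calls} gives some minimal separator with $k+2$ calls.
The next theorem gives the cost of $M^*$ under the same assumption.

\begin{theo}\label{theo:directional}
Let $n\geq1$ and $0\leq k\leq n$.
On the instances with $|M|=n$ and $|M\setminus\Gamma|\leq k$, the set $M^*$ can be computed deterministically with $3\binom{n}{\leq k}+2$ calls in five rounds.
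Every randomized algorithm needs at least $\frac16\binom{n}{\leq k}$ calls, whatever its number of rounds, even when no vertex is hidden.
\end{theo}

\begin{proof}[Proof of the upper bound]
For each $K\subseteq M$ with $|K|\leq k$, we compute $N_K=\nu(M\setminus K)$ with two calls.
With a third call, we \emph{accept} $N_K$ if $\mb_{N_K\cup D}(B|E)=N_K$.
An accepted set is a separator by the definition of a blanket.
It equals both its blankets by~\ref{F:idem}, so it is minimal by Corollary~\ref{coro:stop}, and it lies in $\Gamma$ by~\ref{F:asc}.
For $K=M\setminus\Gamma$ we have $N_K=M^*$.
This set is accepted, since $\mb_{M^*\cup D}(B|E)=\mb_{M^*}(B|E)=M^*$ by~\ref{F:idem}, \ref{F:sep} and minimality.

The union $N$ of the accepted sets therefore satisfies $M^*\subseteq N\subseteq M\cap\Gamma$, and it is a separator by~\ref{F:asc}.
The set $M^*$ has the property of~\ref{F:nearest} for all the separators in $M\cap\Gamma$, and hence for those in $N$.
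By uniqueness, $M^*=\nu(N)$, which takes two more calls.
\end{proof}

\begin{proof}[Proof of the lower bound]
Let $B=\{b\}$, $D=\{d\}$, $E=\emptyset$, and $M=W\cup\{c\}$ with $|W|=n-1$.
Let $G^+$ consist of an acyclic tournament in the order $W,b,c$, and of the arc $(c,d)$.
For $S\subseteq W$, let $G_S$ consist of an acyclic tournament in the order $S,b,c,W\setminus S$ from which $(b,c)$ is deleted, and of the arc $(c,d)$.
In all these graphs $M$ is a separator.
In $G^+$, we have $M\subseteq\Gamma$ and $M^*=\{c\}$.
In $G_S$, we have $M\setminus\Gamma=W\setminus S$, $\mb_{S\cup\{c\}}(b)=S$ and $\mb_S(d)=S$, so that $M^*=S$.

We claim that $G^+$ and $G_S$ give the same graph $H[U]$ whenever $U\cap W\neq S$.
In both graphs, the only neighbor of $d$ in any moral graph is $c$.
Hence, if $d\in U$, it is adjacent in $H[U]$ to $c$ alone when $c\in U$, and to all of $U\cap W$ when $c\notin U$.
All the pairs in $W\cup\{b,c\}$ other than $\{b,c\}$ are joined by an arc.
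The only pair left to check is $\{b,c\}$ if $c\in U$, and $\{b,d\}$ otherwise.
If this pair lies in $U$, it is an edge for $G^+$.
It is also an edge for $G_S$, because $U$ either misses a common parent of $b$ and $c$ or contains a common child.
This proves the claim.

Let $|W\setminus S|\leq k$.
A correct algorithm returns $\{c\}$ with probability at least $2/3$ on $G^+$, and at most $1/3$ on $G_S$.
With the same random choices, the two runs coincide unless the run on $G^+$ makes a call whose support satisfies $U\cap W=S$.
This event therefore has probability at least $1/3$.
Each call corresponds to a single set $S$, so the expected number of calls on $G^+$ is at least $\frac13\binom{n-1}{\leq k}\geq\frac16\binom{n}{\leq k}$.
\end{proof}

\begin{rem}
With hidden vertices, the gap between the two problems is exponential from height one.
Replace $G_S$ by the graph with the arc $(c,d)$, the arcs from $S$ to $b$ and $c$, and three hidden vertices whose sets of children are $W$, $\{b\}\cup(W\setminus S)$ and $\{c\}\cup(W\setminus S)$.
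We still have $M^*=S$, and now $h(M)\leq1$.
All the pairs in $W\cup\{b,c\}$ other than $\{b,c\}$ are joined by an arc or have a hidden common parent, and any vertex of $W\setminus S$ in $U$ makes the hidden parents of $b$ and $c$ adjacent in $G^m(U)$.
The claim in the proof above thus holds for every $S\subseteq W$.
At height at most one, three calls give a minimal separator, whereas the directional Markov blanket needs at least $2^{n-1}/3$.
\end{rem}

\begin{thebibliography}{99}

\bibitem[Choo and Shiragur(2023)]{Choo}
D.~Choo and K.~Shiragur.
Adaptivity complexity for causal graph discovery.
arXiv:2306.05781, 2023.

\bibitem[Cohen and Parmentier(2019)]{CP}
V.~Cohen and A.~Parmentier.
Two generalizations of Markov blankets.
arXiv:1903.03538, 2019.

\bibitem[de~Luna et~al.(2011)]{deLuna}
X.~de~Luna, I.~Waernbaum, and T.~S. Richardson.
Covariate selection for the nonparametric estimation of an average treatment effect.
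\emph{Biometrika}, 98:861--875, 2011.

\bibitem[Franquesa~Mon\'es et~al.(2026)]{Mones}
M.~Franquesa~Mon\'es, J.~Zhang, and C.~Uhler.
On the number of conditional independence tests in constraint-based causal discovery.
arXiv:2603.21844, 2026.

\bibitem[Guo et~al.(2022)]{GLZ}
F.~R. Guo, A.~R. Lundborg, and Q.~Zhao.
Confounder selection: objectives and approaches.
arXiv:2208.13871, 2022.

\bibitem[Karp et~al.(1988)]{KUW}
R.~M. Karp, E.~Upfal, and A.~Wigderson.
The complexity of parallel search.
\emph{Journal of Computer and System Sciences}, 36:225--253, 1988.

\bibitem[Lauritzen et~al.(1990)]{Lauritzen}
S.~L. Lauritzen, A.~P. Dawid, B.~N. Larsen, and H.-G. Leimer.
Independence properties of directed Markov fields.
\emph{Networks}, 20:491--505, 1990.

\bibitem[Smucler et~al.(2022)]{Smucler}
E.~Smucler, F.~Sapienza, and A.~Rotnitzky.
Efficient adjustment sets in causal graphical models with hidden variables.
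\emph{Biometrika}, 109:49--65, 2022.

\bibitem[Tian et~al.(1998)]{Tian}
J.~Tian, A.~Paz, and J.~Pearl.
Finding minimal d-separators.
Technical Report R-254, University of California, Los Angeles, 1998.

\bibitem[van~der Zander et~al.(2019)]{Zander}
B.~van~der Zander, M.~Li\'skiewicz, and J.~Textor.
Separators and adjustment sets in causal graphs: complete criteria and an algorithmic framework.
\emph{Artificial Intelligence}, 270:1--40, 2019.

\bibitem[VanderWeele and Shpitser(2011)]{VWS}
T.~J. VanderWeele and I.~Shpitser.
A new criterion for confounder selection.
\emph{Biometrics}, 67:1406--1413, 2011.

\bibitem[Zhang et~al.(2024)]{ZSU}
J.~Zhang, K.~Shiragur, and C.~Uhler.
Membership testing in Markov equivalence classes via independence query oracles.
arXiv:2403.05759, 2024.

\end{thebibliography}

\end{document}
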